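\documentclass{llncs}

\usepackage{amsmath,amssymb}

\begin{document}

\title{Finitely Many Corners Suffice in Analytic Scalar Double-Well Herglotz Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle


\begin{abstract}
We consider the Herglotz problem with one degree of freedom and a real-analytic
superlinear Lagrangian whose supporting lines in the velocity have at most two
contact points, all nondegenerate. We prove that if it has a Lipschitz minimizer,
then it has a piecewise analytic one. No genericity is assumed in the dependence
on time, position or action. The method also applies to real-analytic
control-affine systems in dimension three with one bounded input: the endpoints
of a boundary trajectory that avoids equilibria can be joined by finitely many
bang and singular arcs. Hence finitely many arcs suffice for time-optimal control
of analytic time-dependent planar systems of this type, as Sussmann proved for
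autonomous ones. Examples show that analyticity, the dimensions and the absence
of equilibria cannot be dispensed with.
\end{abstract}


\section{Introduction}

The variational problem of Herglotz \cite{Herglotz} with one degree of freedom is
\begin{equation}
\label{PH}
\tag{$P_H$}
\begin{gathered}
z(b)\longrightarrow \min,\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\quad t\in[a,b],\\
x(a)=x_a,\quad z(a)=z_a,
\end{gathered}
\end{equation}
where $x(t),z(t)\in\mathbb{R}$ and $x(b)$ is free or prescribed. Santos, Martins
and Torres \cite{SMT} treated it as a control problem, and so extended the
Euler--Lagrange equation, the DuBois--Reymond condition and Noether's theorem to
the class $PC^1$ of piecewise smooth functions. For Lagrangians with $L_{vv}>0$
and suitable growth, minimizers are smooth anyway \cite{CCJWY}. The class $PC^1$
is needed when $L$ is not convex in the velocity $v$. Minimizers then have
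corners, at which $v$ jumps between the contact points of a double tangent
\cite{Caratheodory}. Existence theorems, however, produce only measurable
velocities. We ask whether $PC^1$ is large enough, or whether optimality can
force infinitely many corners.

We work under the following double-well hypothesis.
\begin{enumerate}
\item[(W)] $L$ is real-analytic on $\mathbb{R}^4$, and $L/|v|\to+\infty$ as
$|v|\to\infty$, locally uniformly in $(t,x,z)$. For all $(t,x,z,p)$, the function
$v\mapsto pv-L(t,x,v,z)$ has at most two maximum points, and $L_{vv}>0$ at each
of them.
\end{enumerate}
An example is $L=A\,(v^2-1)^2+Bv+V$, with arbitrary analytic functions $A>0$,
$B$ and $V$ of $(t,x,z)$. We show that, under (W), problem \eqref{PH} has a
piecewise analytic minimizer whenever it has a Lipschitz one, and that the same
holds for its relaxation.

The question belongs to the regularity theory of optimal control. Fuller
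\cite{Fuller} found a polynomial problem whose optimal control chatters, that is,
switches infinitely often; see also \cite{ZB}. For general analytic single-input
systems, Sussmann \cite{SussmannWeak} obtained controls that are analytic on an
open dense set of times. For generic smooth ones, Boarotto and Sigalotti
\cite{BS} showed that time-optimal controls are smooth off a countable set.
The basic finiteness theorem that allows arbitrary degeneracy is Sussmann's
\cite{SussmannPlane}, on time-optimal control of autonomous analytic systems in
the plane. In dimension three, finiteness has been obtained under nondegeneracy
conditions on Lie brackets (see, e.g., \cite{AgSig,KS}). For the singular curves
of analytic distributions in dimension three, see \cite{BFPR}.

Since $L$ depends on both $t$ and $z$, problem \eqref{PH} is three-dimensional,
and the argument that settles it also gives a general result in that dimension.
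For an analytic control-affine system with one bounded input, a boundary
trajectory that avoids equilibria can be replaced by finitely many bang and
singular arcs. No condition on Lie brackets is needed. This covers time-optimal
control of all analytic time-dependent planar systems of the same type.

We borrow three tools: the change of variables of Kelley and Goh
\cite{Goh,Kelley}, an envelope argument of the kind used in
\cite{SussmannEnv}, and subanalytic geometry, as in \cite{SussmannPlane}.
With them we show that the projection of a minimizer to the time--action plane
cannot oscillate about a subanalytic curve. We then compare the minimizer with
curves that remain on one of the subanalytic surfaces it keeps visiting.

Section~\ref{sec:prelim} collects what we need on the maximum principle and on
subanalytic sets. In Section~\ref{sec:main} we prove a local statement
(Proposition~\ref{prop:local}) and deduce the results on problem \eqref{PH}
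(Theorem~\ref{thm:herglotz}), on three-dimensional systems
(Theorem~\ref{thm:3d}) and on planar systems (Corollary~\ref{cor:plane}),
followed by the examples. Section~\ref{sec:conc} compares them with earlier
work and lists what remains open.


\section{Preliminaries}
\label{sec:prelim}

We write $q=(t,x,z)$ and identify a pair $(x(\cdot),z(\cdot))$ with the curve
$\gamma(t)=(t,x(t),z(t))$. Let $L^{**}$ be the convex envelope of $L$ in $v$.
Under (W) it is locally Lipschitz.

\begin{definition}[Minimizers of problem \eqref{PH}]
A Lipschitz pair satisfying the boundary conditions is \emph{admissible} if
$\dot z=L$ almost everywhere, and \emph{relaxed admissible} if $\dot z=L^{**}$
almost everywhere. It is a \emph{(relaxed) minimizer} if it minimizes $z(b)$
among the (relaxed) admissible pairs in some uniform neighborhood of it.
\end{definition}

By the relaxation theorem \cite{Cesari}, every minimizer is a relaxed minimizer.
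We also use the scalar comparison principle. Suppose that
$\dot z_1\ge f(t,z_1)$ and $\dot z_2=f(t,z_2)$, where $f$ is Lipschitz in $z$
with an integrable constant, and that $z_1\ge z_2$ initially. Then $z_1>z_2$ at
the final time, unless $z_1\equiv z_2$.

\begin{theorem}[Maximum principle for problem \eqref{PH} \cite{Pontryagin}]
\label{thm:pmp}
Assume {\rm(W)}. Along a relaxed minimizer there are a Lipschitz function $p$,
bounded measurable velocities $v_1,v_2$ and measurable weights
$\lambda_1,\lambda_2\ge0$ with sum $1$ such that, almost everywhere, each $v_i$
maximizes $pv-L$ and
\[
(\dot x,\dot z,\dot p)=\sum_{i=1}^2\lambda_i\,
\bigl(v,\;L,\;L_x+pL_z\bigr)\big|_{v=v_i}.
\]
\end{theorem}

This is Pontryagin's theorem for the controls $(v_i,\lambda_i)$, with
$p=-\psi_x/\psi_z$ in the notation of \cite{SMT}. The \emph{characteristics} of a
function $H(q,p)$ are the integral curves of
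\[
\mathcal{X}_H=\partial_t+H_p\,\partial_x+(pH_p-H)\,\partial_z-(H_x+pH_z)\,\partial_p .
\]
The form $\Theta_H=dz-p\,dx+H\,dt$ satisfies
\begin{equation}
\label{eq:contact}
\Theta_H(\mathcal{X}_H)=0,\qquad
\mathcal{L}_{\mathcal{X}_H}\Theta_H=-H_z\,\Theta_H ,
\end{equation}
so the characteristic flow preserves its kernel.

\emph{Definable} means globally subanalytic. We use the following facts from
\cite{vdDM}. Restrictions of analytic functions to compact boxes are definable,
and so is every set described by a first-order formula in definable data.
A definable function on $(0,\varepsilon)$ is analytic near $0$, and it and its
derivative have constant sign there. In particular, if it is positive and tends
to $0$, then its derivative is positive near $0$. Finitely many definable sets
and functions admit a finite cylindrical decomposition into analytic cells, such
that each set is a union of cells and each function is analytic on each cell of
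its domain.

\begin{theorem}[Puiseux's theorem with parameters \cite{Pawlucki}]
\label{thm:puiseux}
Let $F(y,\rho)$ be bounded and definable on $\{y\in C,\ 0<\rho<h(y)\}$, where $C$
is open and $h$ is positive and continuous. There is an integer $N\ge1$ such
that $F(y,s^N)$ extends analytically across $s=0$ near every point of an open
dense subset of $C$.
\end{theorem}

We need a form of curve selection in which the curve ends at a point of a given
sequence.

\begin{lemma}[Monotone curves]
\label{lem:curves}
Let $F_1,\dots,F_k$ be positive bounded definable functions on a bounded
definable set $S$. Let $q_i\in S$ satisfy $F_j(q_i)\to0$ for every $j$. Then, for
infinitely many $i$, there is an analytic curve $c:(0,1]\to S$ with $c(1)=q_i$
such that each $F_j\circ c$ has positive derivative and tends to $0$ at $0$.
\end{lemma}

\begin{proof}
Passing to a subsequence, assume that $S$ is a cell on which the $F_j$ are
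continuous. Cells are locally closed, so
$F_0=\min\{1,\operatorname{dist}(\cdot,\overline S\setminus S)\}$ is positive on
$S$. Let $Y$ be the closure of the graph of $(F_0,\dots,F_k)$, and regard the
$F_j$ as coordinates on $Y$. The points of $Y$ with $F_0\ne0$ belong to the graph.

By uniformization and resolution of singularities \cite{BM}, $Y$ is the image of
a compact analytic manifold under an analytic map such that, on each component,
the product $F_0\cdots F_k$ vanishes identically or is locally a monomial times a
unit. A subsequence of preimages $r_i$ of our points converges. In suitable
coordinates centered at the limit, $F_j=r^{\alpha_j}U_j(r)$ with $U_j(0)\ne0$,
and $\alpha_j\ne0$ for $j\ge1$. On the segment $\{sr_i:0<s\le1\}$ no $F_j$
vanishes, and
\[
s\,\frac{d}{ds}\log F_j(sr_i)=|\alpha_j|+O(|r_i|).
\]
For large $i$ the image of this segment is the required curve.
\qed
\end{proof}


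\section{Main Results}
\label{sec:main}

Both theorems will be reduced to one local situation. Throughout, the number
$\varepsilon>0$ may be decreased finitely many times.

\begin{definition}[Germ in normal form]
\label{def:normal}
Let $M>0$ and $W=\{0<t<\varepsilon,\ |x|<2Mt,\ |z|<2Mt\}$. Let
$\gamma(t)=(t,x(t),z(t))$ and $p(t)$ be locally Lipschitz on $(0,\varepsilon)$.
Let $\xi,\eta$ be analytic on $W$, and let $H_\pm$ be analytic on the product of
$W$ with an open interval that contains $0$ and the values of $p$. These data are
a \emph{germ in normal form} if the following conditions hold.
\begin{enumerate}
\item[(N1)] $H_\pm=-\ell(q)+v_\pm(q)\,p+O(p^2)$, where $\ell$ and $v_\pm$ are
bounded and definable and $-M<v_-<v_+<M$. We put
\[
X_\pm=\partial_t+v_\pm\partial_x+\ell\,\partial_z,\qquad \theta=dz-\ell\,dt .
\]
\item[(N2)] The functions $\xi,\eta$ are definable and tend to $0$ at the origin.
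They satisfy $X_-\xi=X_+\eta=0$ and $\xi_x>0>\eta_x$. The curve $\gamma$ lies in
\[
\Omega=\{q\in W:\ |x|<Mt,\ |z|<Mt,\ \xi>0,\ \eta>0\}.
\]
\item[(N3)] Almost everywhere, $\dot z\ge\ell$ and $(\dot\gamma,\dot p)$ is a
convex combination of $\mathcal{X}_{H_+}$ and $\mathcal{X}_{H_-}$, equal to
$\mathcal{X}_{H_\pm}$ where $\pm p>0$. The function $\eta\circ\gamma$ is
nonincreasing on intervals where $p>0$, and $\xi\circ\gamma$ is nonincreasing on
intervals where $p<0$. The zeros of $p$ accumulate at $0$.
\item[(N4)] For $q\in\Omega$ with $\ell_x(q)\neq0$, follow backwards the
characteristic through $(q,0)$ of $H_+$ if $\ell_x(q)<0$, and of $H_-$ if
$\ell_x(q)>0$. Let $S$ be the set of $q$ for which it returns to $p=0$ before
leaving $\Omega$, and let $(\pi(q),0)$ be the first return. Then $S$ and $\pi$
are definable.
\item[(N5)] Let a locally Lipschitz curve in $\Omega$, parametrized by
$t\in(0,t_1]$, end at $\gamma(t_1)$. If $\xi$ and $\eta$ are nondecreasing and
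$\theta\ge0$ along it, then $\theta=0$ along it almost everywhere.
\item[(N6)] Start at a point of $\gamma$, follow a constant convex combination of
$X_\pm$, and then follow the projection of a characteristic of $H_+$ or $H_-$
that starts with $p=0$. No point $(t,x(t),z')$ with $z'<z(t)$ is reached in this
way.
\end{enumerate}
\end{definition}

Conditions (N5) and (N6) express minimality. The fields $X_\pm$ span
$\ker\theta$, and $X_+\xi>0$, $X_-\eta>0$. By (N3),
\begin{equation}
\label{eq:pdot}
\dot p=\ell_x(\gamma)+O(|p|)
\end{equation}
locally on $(0,\varepsilon)$. Hence $p$ has at most one zero on an interval where
$\ell_x(\gamma)\ne0$, and $p\equiv0$ if $\ell_x(\gamma)\equiv0$.

Let $S'\subset S$ be an open definable set on which $\pi$ is analytic, with
$\dim(S\setminus S')\le2$. On $S'$ consider
\[
F_1=\xi,\qquad F_2=\eta,\qquad F_3=\xi\circ\pi,\qquad F_4=\eta\circ\pi .
\]
These functions are positive and tend to $0$ at the origin. Call a tangent vector
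$R$ at a point of $S'$ \emph{rising} if $dF_i(R)>0$ for $i=1,\dots,4$. Let
$S^\pm$ be the definable set of points of $S'$ at which $\pm\theta(R)>0$ for every
rising vector $R$.

\begin{lemma}[Corners]
\label{lem:corners}
For small $t$, if $p(t)=0$ and $\gamma(t)\in S'$, then $\gamma(t)\in S^-$.
\end{lemma}

\begin{proof}
Let $q_2=\gamma(t_2)\in S'$ and $p(t_2)=0$. We first show that no rising vector
$R$ at $q_2$ has $\theta(R)=0$. Suppose that one does. By the symmetry
$x\mapsto-x$ we may assume that $\kappa=\ell_x(q_2)<0$. Then $(\gamma,p)$ is a
characteristic of $H_+$ from $q_1=\pi(q_2)$ to $q_2$, and a characteristic of
$H_-$ just after $q_2$.

Put $R_1=d\pi(R)$. The linearized flow of $H_+$ carries $(R_1,0)$ to $(R,0)$
modulo $\mathcal{X}_{H_+}$. Since $\Theta_{H_+}=\theta$ on $p=0$, equation
\eqref{eq:contact} gives $\theta(R_1)=0$. As $R$ is rising,
\[
R=\alpha X_++\beta X_-,\qquad R_1=\alpha_1X_++\beta_1X_-,
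\qquad \alpha,\beta,\alpha_1,\beta_1>0 .
\]
Let $c(s)$ be the integral curve of $\alpha_1X_++\beta_1X_-$ with $c(0)=q_1$. The
characteristics of $H_+$ through the points $(c(s),0)$ sweep out a surface on
which $\Theta_{H_+}=0$. Its tangent plane at $(q_2,0)$ is spanned by
$(X_+,\kappa)$ and $(R,0)$, and projects isomorphically to the $(t,x)$-plane.
Near that point the surface is therefore given by $z=u(t,x)$, $p=u_x(t,x)$, where
\[
u_t+H_+(t,x,u,u_x)=0 .
\]
At $q_2$ we have $X_+s=0$, $Rs=1$, $X_+u_x=\kappa$ and $Ru_x=0$. Hence
\[
X_-s=1/\beta>0,\qquad X_-u_x=-\alpha\kappa/\beta>0 .
\]
The curve $\gamma$ leaves $q_2$ with tangent $X_-$. For small $\tau=t-t_2>0$, the
point of the graph of $u$ over $(t,x(t))$ thus has $s>0$, and is reached as in
(N6). Put $e(t)=z(t)-u(t,x(t))$. Since $\dot z=\ell+O(\tau^2)$ and
$\dot x=v_-+O(\tau)$,
\[
\dot e=\dot z+H_+(t,x,u,u_x)-u_x\dot x
=-(v_+-v_-)(q_2)\,\frac{\alpha\kappa}{\beta}\,\tau+O(|e|+\tau^2).
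\]
So $e>0$ for small $\tau>0$, contrary to (N6).

The rising vectors at $q_2$ form a convex set, so $q_2\in S^+\cup S^-$. Suppose
that points of $\gamma\cap S^+$ accumulate at the origin. Apply
Lemma~\ref{lem:curves} to $S^+$ and the functions $t,F_1,\dots,F_4$. The tangent
of the resulting curve is rising, so $\theta>0$ along it. This contradicts (N5).
\qed
\end{proof}

\begin{lemma}[The action does not oscillate]
\label{lem:action}
Let $\zeta$ be a definable function such that $z(t)=\zeta(t)$ at times
accumulating at $0$. Then, for all small $t$, we have $z(t)=\zeta(t)$,
$\ell(\gamma(t))=\dot\zeta(t)$ and $\ell_x(\gamma(t))=0$.
\end{lemma}

\begin{proof}
Let $\Sigma=\Omega\cap\{z=\zeta(t)\}$, and let $D$ be its relatively open subset
where $\ell<\dot\zeta$. We claim that points of $\gamma\cap\overline D$ do not
accumulate at the origin.

If points of $\gamma\cap D$ do, apply Lemma~\ref{lem:curves} to $D$ and
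$t,\xi,\eta$. Along the resulting curve $\theta=(\dot\zeta-\ell)\,dt>0$, contrary
to (N5). If points of $\gamma\cap(\overline D\setminus D)$ do, then a sequence of
them lies on one definable curve $x=\alpha(t)$ in $\Sigma$, which has a one-sided
neighborhood contained in $D$. Along this curve $\theta=0$, and $\xi,\eta$ have
positive derivatives. Pushing it slightly into $D$ over a compact time interval
again contradicts (N5). This proves the claim.

Put $e=z-\zeta$. By the claim, $\ell(t,x,\zeta(t))\ge\dot\zeta(t)$ near each point
of $\gamma\cap\Sigma$ close to the origin. Thus $\dot e\ge-K|e|$ near each small
zero of $e$, for some constant $K$. It follows that $e\ge0$ just after such a
zero and $e\le0$ just before it. So $e$ cannot be nonzero throughout an interval
between two zeros, and $e\equiv0$ near $0$. Now
$\ell\le\dot z=\dot\zeta\le\ell$ along $\gamma$. Hence $x(t)$ is a local minimum
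point of $\ell(t,\cdot,\zeta(t))$, with value $\dot\zeta(t)$.
\qed
\end{proof}

\begin{proposition}[Structure of a germ in normal form]
\label{prop:local}
For a germ in normal form, $p$ and $\ell_x(\gamma)$ vanish for small $t$.
Moreover, one of the following holds for small $t>0$:
\begin{enumerate}
\item[(i)] $\gamma$ is analytic, and $\dot x$ has a limit at $0$;
\item[(ii)] $z$ is analytic, and $\ell(t,x,z(t))=\dot z(t)$ whenever $|x|<2Mt$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\ell_x\equiv0$ on $W$, then $p\equiv0$ and $\dot z=\ell(t,z)$, which is (ii).
If there is a function $\zeta$ as in Lemma~\ref{lem:action}, then again
$p\equiv0$. In that case consider the definable set
$\{(t,x):|x|<2Mt,\ \ell(t,x,\zeta(t))=\dot\zeta(t)\}$. Either it has interior
points arbitrarily near the origin, and (ii) holds by analyticity, or it is a
finite union of disjoint graphs over $(0,\varepsilon)$, and (i) holds. From now on
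we exclude these cases.

\smallskip
\emph{Step 1: walls and bands.}
The curve $(t,z(t))$ avoids any given definable graph for small $t$. So, for every
cell decomposition of the $(t,z)$-plane, its germ lies in a single open cell
\[
C=\{0<t<\varepsilon,\ \zeta_-(t)<z<\zeta_+(t)\}.
\]
By refining the decomposition we may assume that any finitely many definable
functions are analytic and of constant sign on $C$, and that any finitely many
definable conditions hold everywhere or nowhere on $C$. We do so without further
mention.

Take a cylindrical decomposition, in the order $(t,z,x)$, compatible with
$\Omega$, $S$, $S'$, $S^-$ and the sign of $\ell_x$. The cells over $C$ are graphs
$x=\chi(t,z)$, which we call \emph{walls}, and the open \emph{bands} between
them. A cell is \emph{visited} if $\gamma$ meets it at times accumulating at $0$.
Visited cells lie in $\Omega$, and for small $t$ the curve meets no others. On a
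visited band $\ell_x\ne0$, by analyticity. At least one wall is visited, since
otherwise $p$ would have at most one small zero.

Call a band \emph{cornered} if it contains points $\gamma(t)$ with $p(t)=0$ and
$t$ arbitrarily small. Such points belong to $S$. So a cornered band lies in $S'$
and, by Lemma~\ref{lem:corners}, in $S^-$. For a cornered band $B$, let $\chi_B$ be
the one of its two boundary walls on which $\ell$ is smaller. This wall need not
be visited.

For a function $f$ and a wall $\chi$, write $f^\chi(t,z)=f(t,\chi(t,z),z)$. Let
$\mathcal F$ be the finite family consisting of
\begin{itemize}
\item the functions $\xi^\chi$ and $\eta^\chi$, for each visited wall $\chi$;
\item those limits of $F_1,\dots,F_4$ on $\chi_B$, taken from inside $B$, that are
not identically zero, for each cornered band $B$.
\end{itemize}
Each $F\in\mathcal F$ is positive on $C$ and tends to $0$ at the origin. For a
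slope $g$ put $D_gF=F_t+gF_z$. If $F_z<0$, let $g_F=-F_t/F_z$ be the slope of the
level curves of $F$, so that $D_gF>0$ exactly when $g<g_F$. Finally, let $m(t,z)$
be the least of the functions
\begin{equation}
\label{eq:list}
\ell^\chi\ \ (\chi\text{ visited}),\qquad
\ell^{\chi_B}\ \ (B\text{ cornered}),\qquad
g_F\ \ (F\in\mathcal F,\ F_z<0).
\end{equation}

\smallskip
\emph{Step 2: three observations.}
\begin{enumerate}
\item[(a)] At each point of $C$ there is a slope $g$ with $D_gF>0$ for all
$F\in\mathcal F$. Indeed, this condition is definable, and it holds for small $t$
on the curve $z=(\zeta_-+\zeta_+)/2$, with $g$ the slope of that curve.
\item[(b)] Let $\chi$ be visited, $F\in\{\xi^\chi,\eta^\chi\}$ and $F_z\ge0$. Then
$D_gF>0$ for all $g\ge\ell^\chi$. Otherwise $D_{\ell^\chi}F\le0$ on $C$, so
$D_gF>0$ forces $g>\ell^\chi$. Lemma~\ref{lem:curves}, applied to the wall and to
$t,\xi,\eta$, then gives a curve that contradicts (N5).
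\item[(c)] Let $F\in\mathcal F$ and $F_z<0$. Then $F(t,\cdot)$ maps
$(\zeta_-(t),\zeta_+(t))$ bijectively onto an open interval $I_F(t)$. Both ends of
$I_F(t)$ are nondecreasing in $t$, because they are nonnegative definable
functions that tend to $0$.
\end{enumerate}

\smallskip
\emph{Step 3: a supersolution.}
Almost everywhere, $\dot z\ge m$ while $\gamma$ is on a wall. Since $\ell$ is
strictly monotone in $x$ on each band, $\dot z>m$ while $\gamma$ is in a cornered
band or in a band between two visited walls. The remaining small times form
intervals $(t_1,t_2)$, which we call \emph{excursions}. During an excursion
$p\ne0$, the curve stays in one band, and both of its ends lie on the same visited
wall $\chi$.

Consider an excursion with $p>0$ and put $F=\eta^\chi$; if $p<0$, use $\xi$
instead. We claim that $F_z<0$. The function $h(t)=\eta(\gamma(t))-F(t,z(t))$ is
analytic on $[t_1,t_2]$ and vanishes exactly at the two ends. If $F_z\ge0$, then
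(N3) and (b) give $\dot h<0$ at both ends, which is impossible. This proves the
claim.

By (N3) we also have $F(t_2,z(t_2))\le F(t_1,z(t_1))$. By (c), every number between
these two values lies in $I_F(t)$ for all $t\in[t_1,t_2]$. We may therefore define
$\tilde z$ on the excursion by requiring that $F(t,\tilde z(t))$ be affine in $t$
and that $\tilde z=z$ at both ends. Then $\dot{\tilde z}\ge g_F(t,\tilde z)$.

Outside the excursions put $\tilde z=z$. The graph of $\tilde z$ lies in $C$. On a
compact subinterval of $(0,\varepsilon)$ only finitely many excursions exceed a
given length, and on the short ones $\tilde z$ stays near $z$ and has uniformly
bounded slope. So $\tilde z$ is locally Lipschitz, and
\begin{equation}
\label{eq:super}
\dot{\tilde z}\ge m(t,\tilde z)\quad\text{almost everywhere.}
\end{equation}

\smallskip
\emph{Step 4: the least slope belongs to a visited wall.}
If $m=g_F$, then by \eqref{eq:super} the positive function $F(t,\tilde z(t))$ is
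nonincreasing, although it tends to $0$ as $t\to0$. Hence
\begin{equation}
\label{eq:strict}
m<g_F\quad\text{for all }F\in\mathcal F\text{ with }F_z<0 .
\end{equation}
In particular, \eqref{eq:super} is strict at almost all times at which $\gamma$ is
in a band.

Suppose that $m=\ell^{\chi_B}$ for a cornered band $B$. By
Theorem~\ref{thm:puiseux}, near a suitable point of $C$ we can use coordinates
$(t,z,s)$ on $B$, with $|x-\chi_B|=s^N$, in which
\[
F_i=s^{j_i}U_i(t,z,s),\qquad j_i\ge0,
\]
where $U_i$ is positive and analytic up to $s=0$. If $j_i=0$, then
$U_i(\cdot,\cdot,0)\in\mathcal F$. At the chosen point, the slopes in (a) form a
nonempty open interval whose upper end is the least $g_F$, or $+\infty$ if there
is none. By \eqref{eq:strict} this interval contains some $g>m$. Put
$R=\partial_t+g\,\partial_z+Ks\,\partial_s$. As $s\to0$,
\[
R\log F_i\to Kj_i+D_g\log U_i(\cdot,\cdot,0),\qquad \theta(R)\to g-m>0 .
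\]
For large $K$ and small $s>0$, the vector $R$ is thus rising and has
$\theta(R)>0$. This contradicts $B\subset S^-$. By \eqref{eq:list}, we conclude
that $m=\ell^\chi$ for a visited wall $\chi$.

\smallskip
\emph{Step 5: the curve stays on this wall.}
Choose a small $t_2$ with $\gamma(t_2)$ on $\chi$, so that $\tilde z(t_2)=z(t_2)$.
If neither $\xi^\chi$ nor $\eta^\chi$ has negative $z$-derivative, put
$\hat z=\tilde z$. Otherwise, among those that do, let $F$ be one with the least
$g_F$, and define $\hat z$ on $(0,t_2]$ by
\[
F(t,\hat z(t))=\min_{t\le t'\le t_2}F(t',\tilde z(t')).
\]
By (c), $\hat z$ is well defined and locally Lipschitz. On the open set where
$\hat z\ne\tilde z$ its slope is $g_F>m$. Almost everywhere else its slope is that
of $\tilde z$, and lies in $[m,g_F]$.

In both cases, (b) and the choice of $F$ show that $\xi$ and $\eta$ are
nondecreasing along the curve $(t,\chi(t,\hat z(t)),\hat z(t))$. This curve ends at
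$\gamma(t_2)$ and has $\theta=(\dot{\hat z}-m)\,dt\ge0$. By (N5), $\dot{\hat z}=m$
almost everywhere. Hence $\hat z=\tilde z$, and equality holds in
\eqref{eq:super}. So $\gamma$ meets no band on $(0,t_2)$, and it stays on $\chi$.

The sign of $\ell_x$ is constant on $\chi$ and the zeros of $p$ accumulate at $0$.
Therefore $\ell_x=0$ on $\chi$, and $p\equiv0$. Now $\dot z=\ell^\chi(t,z)$ and
$x=\chi(t,z)$, so $\gamma$ is analytic. Finally, $\dot x$ is bounded and is a
definable function of $(t,z(t))$. For each real $c$, the sign of $\dot x-c$ is thus
constant near $0$. Hence $\dot x$ has a limit, and (i) holds.
\qed
\end{proof}

We return to problem \eqref{PH}. One source of irregular minimizers cannot be
avoided: for $L=(v^2-1)^2$, every function with $|\dot x|=1$ almost everywhere is
optimal. The next definition isolates it.

\begin{definition}[Indifference surface]
The graph $z=u(t,x)$ of an analytic function is an \emph{indifference surface} if,
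at each of its points, the line $v\mapsto u_t+u_xv$ supports the function
$v\mapsto L(t,x,v,u)$ at two points.
\end{definition}

\begin{theorem}[Finitely many corners for problem \eqref{PH}]
\label{thm:herglotz}
Assume {\rm(W)} and let $\gamma$ be a Lipschitz relaxed minimizer. Then $[a,b]$
splits into finitely many closed intervals, on each of which $\gamma$ is of one of
the following types:
\begin{itemize}
\item \emph{regular}: analytic up to the endpoints, with $\dot z=L$;
\item \emph{singular}: of class $C^1$, and analytic in the interior;
\item \emph{flat}: contained, apart from its endpoints, in an indifference
surface.
\end{itemize}
Each flat piece can be replaced by at most two regular pieces with the same
endpoints. If $\gamma$ is a minimizer of the unrelaxed problem, no singular pieces
are needed.

Consequently, if \eqref{PH} or its relaxation has a Lipschitz minimizer, then it
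has one with the same value that is of class $PC^1$ and piecewise analytic. If
there is no indifference surface, every Lipschitz minimizer has this regularity.
\end{theorem}

\begin{proof}
It suffices to show that, for each $t_0$ and all small $\delta>0$, the arcs over
$[t_0,t_0+\delta]$ and $[t_0-\delta,t_0]$ have the stated properties. Compactness
then gives an arbitrarily fine finite partition into such intervals. The
replacements change $\gamma$ arbitrarily little and preserve $z(b)$, so they yield
a minimizer. The map $(t,x,z)\mapsto(-t,x,-z)$ preserves (W). By the comparison
principle it also preserves minimality with fixed endpoints. So we need only treat
right neighborhoods, and we place $\gamma(t_0)$ at the origin.

Take $p$ from Theorem~\ref{thm:pmp} and let $H=\max_v(pv-L)$. If there is only one
maximum point at $(0,p(0))$, then $H$ is analytic nearby, $(\gamma,p)$ is a
characteristic, and $\gamma$ is regular. Otherwise the implicit function theorem
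gives two analytic local maximum points $V_-(q,p)<V_+(q,p)$, and
\[
H=\max\{H_-,H_+\},\qquad H_\pm=pV_\pm-L|_{v=V_\pm},\qquad \partial_pH_\pm=V_\pm .
\]
The characteristics of $H_\pm$ project to solutions of $\dot z=L$. The equation
$H_+=H_-$ defines an analytic graph $p=\sigma(q)$. Let $y(q)$ solve
\begin{equation}
\label{eq:goh}
y_x+\sigma y_z=0,\qquad y(t,0,z)=z,
\end{equation}
and use $y$ as the new action variable. The Lagrangian becomes
$y_t+y_z(L-\sigma v)$, and the multiplier becomes $y_z(p-\sigma)$. We may therefore
assume that $\sigma\equiv0$ and $p(0)=0$. Then (N1) holds for large $M$, and
$H=H_\pm$ for $\pm p\ge0$. Moreover, $L^{**}\ge\ell$, with equality exactly for
$v\in[v_-,v_+]$.

If $p$ has no small positive zeros, or if $\gamma$ begins with an integral curve of
$X_+$ or $X_-$, then $\gamma$ is regular near $0$. Assume that neither happens. We
verify the rest of Definition~\ref{def:normal}.

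Let $\xi$ and $\eta$ be the first integrals of $X_-$ and $X_+$ that equal $x-z$ and
$-x-z$ at $t=0$. Then
\begin{equation}
\label{eq:xieta}
d\xi=\xi_x(dx-v_-dt)+\xi_z\theta,\qquad
d\eta=\eta_x(dx-v_+dt)+\eta_z\theta,
\end{equation}
with $\xi_x>0$ and $\eta_x,\xi_z,\eta_z<0$. Since $H$ is convex in $p$, we have
$\dot x\ge v_+$ where $p>0$ and $\dot x\le v_-$ where $p<0$. Together with
Theorem~\ref{thm:pmp} and \eqref{eq:xieta}, this gives (N3). Condition (N4) holds
because the characteristic flows are analytic near the origin. A curve as in (N5)
has $v_-\le\dot x\le v_+$ by \eqref{eq:xieta}, so it satisfies
$\dot z\ge\ell=L^{**}$. The curves in (N6) also satisfy $\dot z\ge L^{**}$. Both
conditions therefore follow from minimality and the comparison principle.

It remains to prove that $\xi,\eta>0$ on $\gamma$. Write
$\dot\gamma=(1-\lambda)X_++\lambda X_-+O(|p|)$, with the weight
$\lambda\in[0,1]$ from (N3). Let $\Gamma$ be the integral curve of $X_+$ from the
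origin, and put
\[
\Lambda(t)=\int_0^t\lambda,\qquad P(t)=\max_{[0,t]}|p|,\qquad
A(t)=\int_0^t\ell_x(\Gamma).
\]
As $A$ is analytic, $|A|$ is nondecreasing for small $t\ge0$. Here
\eqref{eq:pdot} is uniform up to $t=0$, and Gronwall's inequality gives, for
$s\le t$,
\[
|\gamma(s)-\Gamma(s)|\le K\bigl(\Lambda(t)+tP(t)\bigr),\qquad
|p(s)-A(s)|\le Kt\bigl(\Lambda(t)+P(t)\bigr).
\]
Let $t$ be a small positive zero of $p$. The second inequality with $s=t$ bounds
$|A(t)|$, and hence all $|A(s)|$. It follows that $P(t)\le K't\Lambda(t)$. We have
$\Lambda(t)>0$, since otherwise $\gamma=\Gamma$ on $[0,t]$. With a constant $c>0$,
\[
\eta(\gamma(t))\ge c\,\Lambda(t)-K''tP(t)>0 .
\]
The same argument applies to $\xi$. On an interval where $p\ne0$, one of $\xi,\eta$
is nonincreasing by (N3), and the other is increasing because $p$ is small. So
both are positive there too, and (N2) holds.

We apply Proposition~\ref{prop:local}. In case (i), $\gamma$ is singular. If in
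addition $\dot z=L$, then the continuous function $\dot x$ equals $v_+$ throughout
or $v_-$ throughout, so $\gamma$ is regular. In case (ii), the surface $z=z(t)$ is
an indifference surface, and both fields $X_\pm$ are tangent to it. Since
$v_-\le\dot x\le v_+$, the point $\gamma(\delta)$ lies between their integral
curves from the origin. By the intermediate value theorem, it is reached by an arc
of $X_+$ followed by an arc of $X_-$. Both arcs are regular.
\qed
\end{proof}

Now let $Y_+,Y_-$ be real-analytic vector fields on a three-dimensional manifold,
and consider
\begin{equation}
\label{eq:system}
\dot q=\frac{1+u}{2}\,Y_+(q)+\frac{1-u}{2}\,Y_-(q),\qquad |u|\le1,
\end{equation}
with measurable controls. Let $\mathcal R(q)$ be the set of points reachable from
$q$ in any nonnegative time.

\begin{definition}[Boundary trajectories and equilibria]
A trajectory $\gamma$ of \eqref{eq:system} on $[a,b]$ is a \emph{boundary
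trajectory} if $\gamma(b)$ is not an interior point of $\mathcal R(\gamma(a))$. A
point is an \emph{equilibrium} if the right side of \eqref{eq:system} vanishes
there for some $u\in[-1,1]$.
\end{definition}

\begin{theorem}[Boundary trajectories in dimension three]
\label{thm:3d}
A boundary trajectory of the analytic system \eqref{eq:system} that contains no
equilibrium is a finite concatenation of
\begin{itemize}
\item \emph{bang arcs}, on which $u\equiv1$ or $u\equiv-1$;
\item \emph{singular arcs}, along which $Y_+$, $Y_-$ and $[Y_+,Y_-]$ are linearly
dependent, and on which $u$ is continuous, and analytic in the interior;
\item \emph{flat arcs}, whose interior lies in a curve or surface tangent to both
fields.
\end{itemize}
Each flat arc can be replaced by at most two bang arcs with the same endpoints.
If $Y_\pm$ are bracket generating, there are no flat arcs.
\end{theorem}

\begin{proof}
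Subarcs of a boundary trajectory $\gamma$ are boundary trajectories, because the
flow of a fixed control is a local diffeomorphism. The reverse of $\gamma$ is a
boundary trajectory of the reversed system. Indeed, suppose that all points near
$\gamma(a)$ can be steered to $\gamma(b)$. By Nagano's theorem the fields are then
bracket generating at $\gamma(a)$. By Krener's theorem, $\mathcal R(\gamma(a))$ has
interior points arbitrarily near $\gamma(a)$ (see \cite{AgSach} for both).
Steering one of them to $\gamma(b)$ shows that $\gamma(b)$ is interior as well. As
in the previous proof, it therefore suffices to study short initial arcs.

Since the initial point is not an equilibrium, there is a local analytic function
$\tau$ with $Y_\pm\tau>0$. Dividing $Y_\pm$ by $Y_\pm\tau$ only reparametrizes
trajectories. After straightening the mean of the two fields, we have
\[
Y_\pm=\partial_\tau\pm G(\tau,w)\cdot\partial_w,\qquad w\in\mathbb{R}^2,
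\]
and $\gamma$ starts at the origin. If $G(\tau,0)\equiv0$, then $\gamma$ runs along
the $\tau$-axis, and is a flat arc that can be traversed as a bang arc. Otherwise,
after a linear change of $w$,
\[
G(\tau,0)=N\tau^{N-1}\bigl((1,0)+O(\tau)\bigr)
\]
for an integer $N\ge1$.

Put $w=\tau^NQ$. All trajectories from the origin have $|Q|\le2$ for small $\tau$.
We let $Q$ range over a large ball, and write $O(\tau)$ for $\tau$ times an
analytic function of $(\tau,Q)$. Let $\xi$ and $\eta$ be the first integrals of
$Y_-$ and $Y_+$ that equal $w_1$ and $-w_1$ at $\tau=0$. Then
\begin{gather*}
G=N\tau^{N-1}\bigl((1,0)+O(\tau)\bigr),\\
\xi=\tau^N\bigl(1+Q_1+O(\tau)\bigr),\qquad
\eta=\tau^N\bigl(1-Q_1+O(\tau)\bigr).
\end{gather*}
Define $t=(\xi+\eta)/2$, $x=(\xi-\eta)/2$, $z=w_2$ and $r=t^{1/N}$. The map
$(\tau,Q)\mapsto(r,x/t,z/t)$ is an analytic diffeomorphism near $\tau=0$. So
$(t,x,z)$ are definable analytic coordinates for small $\tau>0$. We have
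$Y_\pm t=N\tau^{N-1}(1+O(\tau))$ and
\[
\frac{Y_\pm}{Y_\pm t}=\partial_t\pm\partial_x+L_\pm\,\partial_z,
\qquad L_\pm=r\,E_\pm(r,x/t,z/t),
\]
with $E_\pm$ analytic. Trajectories from the origin are thus the solutions of the
Herglotz equation
\begin{equation}
\label{eq:affine}
\dot z=\frac{1+\dot x}{2}\,L_++\frac{1-\dot x}{2}\,L_-,\qquad |\dot x|\le1,
\qquad x(0)=z(0)=0 .
\end{equation}
Its right side is $O(t^{1/N})$, and is Lipschitz in $(x,z)$ with the integrable
constant $O(t^{1/N-1})$. Hence every $x(\cdot)$ determines a unique $z(\cdot)$,
which depends continuously on $\dot x\in L^1$, and the comparison principle
applies.

If $\gamma$ does not begin with a bang arc, then $\xi=t+x$ and $\eta=t-x$ are
positive on it for $t>0$. We claim that $\gamma$ then minimizes or maximizes
$z(\varepsilon)$ among the solutions of \eqref{eq:affine} with the same
$x(\varepsilon)$. If not, take two competitors, one ending below $\gamma$ and one
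above. Join their $x$-components by convex combinations, and multiply the
coordinates $\xi,\eta$ of the resulting plane curves by constants close to $1$. By
the intermediate value theorem, the endpoints of the corresponding solutions fill
a neighborhood of $\gamma(\varepsilon)$. This is impossible on a boundary
trajectory. Changing the sign of $z$ if necessary, we may assume that $\gamma$
minimizes.

Make the change of variable \eqref{eq:goh} with $\sigma=(L_+-L_-)/2$. Here $y/t$ is
an analytic function of $(r,x/t,z/t)$, equal to $z/t$ at $r=0$, so the change is
definable. Equation \eqref{eq:affine} becomes $\dot z=\ell(t,x,z)$ with
$|\dot x|\le1$ and $\ell$ bounded. Put $H_\pm=-\ell\pm p$ and $M=2$.

Apply the maximum principle on $[\delta,\varepsilon]$, normalize the multiplier at
$\varepsilon$, and let $\delta\to0$. If $\psi_z\equiv0$, then $\psi_x$ is a nonzero
constant and $\gamma$ is bang. Otherwise put $p=-\psi_x/\psi_z$. If $p$ has no
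small zeros, $\gamma$ again begins with a bang arc. In the remaining case
(N1)--(N3) hold, and (N5) and (N6) follow from minimality and the comparison
principle. To check (N4), note that by \eqref{eq:contact} a characteristic of
$H_\pm$ describes a plane transported by the flow of $Y_\pm$. The equation $p=0$
says that this plane is spanned by $Y_+$ and $Y_-$. These flows are analytic in
$(\tau,w)$, so $S$ and $\pi$ are definable.

We apply Proposition~\ref{prop:local}. The equation $\ell_x=0$ says that
$[X_+,X_-]$ lies in the span of $X_\pm$. In case (i), the control is analytic for
$t>0$. It has a limit at $0$, because $\dot x$ has one and $Y_+t/Y_-t\to1$. So the
arc is singular. In case (ii) it is flat, and is replaced as before.
\qed
\end{proof}

\begin{corollary}[Time-dependent systems in the plane]
\label{cor:plane}
Let $f$ and $g$ be real-analytic, and consider
\[
\dot w=f(t,w)+u\,g(t,w),\qquad w\in\mathbb{R}^2,\quad |u|\le1 .
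\]
If a measurable control steers $w_0$, at a given initial time, to $w_1$ in minimal
time, then so does a piecewise continuous control made of finitely many bang and
singular arcs, analytic in the interior of each.
\end{corollary}

\begin{proof}
The fields $Y_\pm=\partial_t+(f\pm g)\cdot\partial_w$ define a system without
equilibria. If $T$ is the optimal arrival time, then no point $(T-\delta,w_1)$ with
$\delta>0$ is reachable. So Theorem~\ref{thm:3d} applies.
\qed
\end{proof}

\begin{remark}
Equilibria must be excluded in Theorem~\ref{thm:3d}. For $\dot q=(u,q_1,q_2^2)$,
the trajectory that reaches the line of equilibria $q_1=q_2=0$ from outside with
the least $q_3$ is a boundary trajectory, and it switches infinitely often
\cite{Fuller,ZB}. Adjoining time gives a counterexample without equilibria in
dimension four.

Analyticity cannot be weakened to $C^\infty$. Let $x_*$ be any Lipschitz function
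with $|\dot x_*|=1$ almost everywhere, and let $V(t,x)\ge0$ be smooth and vanish
exactly on its graph. Then $x_*$ is the only global minimizer for
$L=(v^2-1)^2+V$, and also for $\dot z=V$ with $|\dot x|\le1$.
\end{remark}

Finally, a variant of Fuller's problem shows that Theorem~\ref{thm:herglotz} is
special to one degree of freedom. The Lagrangian below satisfies the
two-dimensional version of (W).

\begin{proposition}[Two degrees of freedom]
\label{prop:two}
Let $L=(v_1^2-1)^2+(v_2-x_1)^2+x_2^2$. For small $\delta>0$ there is $T>0$ such
that the problem on $[0,T]$ with $x(0)=(\delta,0)$ and $x(T)$ free has a unique
global minimizer. It is Lipschitz, but not of class $PC^1$.
\end{proposition}

\begin{proof}
The function $L^{**}=(v_1^2-1)_+^2+(v_2-x_1)^2+x_2^2$ is convex in $(x,v)$, and
strictly convex in $x_2$ and $v_2-x_1$. So the relaxed problem on $[0,1]$ has a
unique minimizer $x$. With $p=L^{**}_v$ it satisfies
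\begin{equation}
\label{eq:fuller}
p_1=4\dot x_1(\dot x_1^2-1)_+,\quad \dot x_2=x_1+\tfrac12p_2,\quad
\dot p_1=-p_2,\quad \dot p_2=2x_2 .
\end{equation}
Thus $p$ is bounded and $x$ is Lipschitz.

Put $\rho=|x_1|+|x_2|^{1/2}$ and $e(t)=\int_t^1L^{**}$. Steering to the origin with
$|\dot x_1|\le1$ and $\dot x_2=x_1$ gives $e(t)\le K\rho(t)^5$. In particular
$e(0)\le K\delta^5$. By compactness, $\rho\le1/2$ on $[0,1]$ if $\delta$ is small.
For $t\le1/2$ we also have
\[
\int_t^{t+\rho(t)}L^{**}\ge c\,\rho(t)^5
\]
with a constant $c>0$. To see this, rescale time, $x_1$ and $x_2$ by $\rho(t)$,
$\rho(t)$ and $\rho(t)^2$, and note that curves starting at $\rho=1$ have cost
bounded away from zero on a unit interval.

Let $t_0=0$ and $t_{k+1}=t_k+\rho(t_k)$. As long as $t_k\le1/2$, we obtain
$e(t_{k+1})\le(1-c/K)\,e(t_k)$ and $\rho(t_k)\le(e(t_k)/c)^{1/5}$. Hence
$\sum_k\rho(t_k)=O(\delta)$, and $x$ has a first zero $T\le1/2$. On $[T,1]$ both $x$
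and $p$ vanish. By convexity, $x$ is also the unique relaxed minimizer on $[0,T]$
with free endpoint.

At almost every zero of $p_1$, equations \eqref{eq:fuller} give in turn $p_2=0$,
$x_2=0$ and $x_1=0$. So $|\dot x_1|>1$ almost everywhere on $[0,T]$, and $x$ is the
unique global minimizer of the unrelaxed problem there.

Suppose that $\dot x_1>1$ almost everywhere just before $T$. Then
$x_1\le-(T-t)$, while $p_2=O((T-t)^2)$. Integrating \eqref{eq:fuller} backwards
gives $x_2>0$, $p_2<0$ and $p_1<0$, a contradiction. The case $\dot x_1<-1$ is
symmetric. Hence $\dot x_1$ has no limit at $T$.
\qed
\end{proof}


\section{Conclusion}
\label{sec:conc}

For scalar Lagrangians satisfying (W), the class $PC^1$ used in \cite{SMT}
contains a minimizer whenever the Lipschitz class does. With two degrees of
freedom, or with merely smooth data, this is false.

The closest earlier result is Sussmann's theorem on autonomous analytic systems in
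the plane \cite{SussmannPlane}. Its finiteness conclusion is extended here in three
directions: (i) to time-dependent analytic planar systems; (ii) to boundary
trajectories of analytic three-dimensional single-input systems away from
equilibria; (iii) to double-well Lagrangians that depend on time and action, for
which the dynamics is not affine in the control.

Sussmann also obtains a locally uniform bound on the number of arcs, and our
argument gives no such bound. We also leave open the analytic Lagrangians excluded
by (W), in which a supporting line has a degenerate contact point or more than two
contact points.


\end{document}
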